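\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\renewcommand\IEEEkeywordsname{Keywords}
\newcommand{\card}{\operatorname{card}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\title{A short proof of exactness for aggregate models of heterogeneous storage fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregate demand of a fleet of storage devices over $T$ time slots is governed by exponentially many inequalities. Angeli, Dong and Strbac showed that $T$ of them, selected in advance, already determine the minimum generation cost. We give a short proof of their theorem which does not analyse optimal solutions. Any feasible point of the reduced problem can be made feasible for the fleet by averaging its total demand and generation over permutations of the time slots, and averaging cannot increase a convex cost. The weights of the average are supplied by one separating hyperplane argument. The proof covers arbitrary availability sets, generation limits and convex costs, whether or not these are strictly convex or differentiable.
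\end{abstract}

\begin{IEEEkeywords}
Storage fleets, aggregate flexibility, constraint reduction, convexity
\end{IEEEkeywords}

\section{Introduction and Motivations}
Electric vehicles and other small batteries offer a power system considerable freedom in timing its demand. They are too numerous to be scheduled one by one at system level, so an operator needs a model of the fleet as a whole. Such a model should be small and should predict the correct cost of generation.

For permanently connected devices, \cite{nayyar} describes the admissible aggregate profiles by majorization, and \cite{evans} gives a graphical criterion. Partial availability is treated in \cite{dispatch}, at the price of one inequality for each subset of the $T$ time slots. More recently, \cite{mukhi} has placed these descriptions within the theory of generalized polymatroids, and \cite{arvis} has used that structure in a cutting-plane method for unit commitment.

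Angeli, Dong and Strbac \cite[Theorem 1]{ads} showed that one suitably chosen subset of each cardinality is enough to preserve the minimum generation cost. Their proof determines the structure of an optimal profile through four lemmas, and relies on \cite{dispatch}. Much of this structure has a counterpart in submodular optimisation. The sublevel sets of the minimum-norm base are active constraints \cite{fujishige} and solve cardinality-constrained minimisation problems \cite{nagano}. The same base minimises every symmetric convex cost \cite{dutta,schoot}.

In this paper we prove the theorem of \cite{ads} without identifying an optimal profile or its active constraints. We show instead that \emph{every} feasible point of the reduced problem can be repaired at no extra cost. The tools are classical. Averages of permutations of a vector were characterised by Rado \cite{rado}, and charging in order of price is the greedy rule of Edmonds \cite{edmonds}. Our only lemma is in essence a special case of Frank's sandwich theorem \cite{frank}, and its proof follows the convexity approach of Lov\'asz \cite{lovasz}. The contribution is the observation that the $T$ selected constraints suffice for this argument, which then replaces the whole analysis of optimal profiles. The one external result we use is strict separation \cite[Corollary 11.4.2]{rockafellar}: if $K,L\subset\mathbb{R}^T$ are disjoint, nonempty, compact and convex, then some $p\in\mathbb{R}^T$ satisfies $p\cdot z<p\cdot x$ for all $z\in K$ and $x\in L$.

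Section \ref{sec:model} recalls the model, and Section \ref{sec:full} illustrates the idea under full availability. Section \ref{sec:partial} states the general result, Section \ref{sec:advantages} compares its proof with earlier arguments, and Section \ref{sec:conclusion} closes with its scope. The complete proof is in the Appendix.

\section{The fleet model and the optimisation problem}\label{sec:model}
Let $\cT=\{1,\ldots,T\}$ be the set of time slots. For a profile $x\in\mathbb{R}^{\cT}$ and $W\subseteq\cT$ we write $x(W)=\sum_{t\in W}x(t)$.

Each battery $j$ of a finite fleet $\cN$ has rated power $\bar P_j>0$, energy target $\bar E_j\geq0$ and availability set $\cA_j\subseteq\cT$. A \emph{schedule} is a family of profiles $u_j:\cT\to[0,\bar P_j]$ such that $u_j$ vanishes outside $\cA_j$ and $u_j(\cT)\leq\bar E_j$. It is \emph{complete} if $u_j(\cT)=\bar E_j$ for all $j$. Under any schedule, the energy drawn by the fleet during $W$ is at most
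\[
F(W):=\sum_{j\in\cN}\min\{\bar P_j\card(\cA_j\cap W),\,\bar E_j\}.
\]

The fleet and an inflexible demand $D^I\in\mathbb{R}^{\cT}$ are supplied by a finite set $\cI$ of generators, with convex costs $C_i:[\underline G_i,\bar G_i]\to\mathbb{R}$. The costs are also increasing in \cite{ads}, but we do not need this. The \emph{full problem}, numbered (2) in \cite{ads}, is
\begin{subequations}\label{full}
\begin{align}
\min_{d,\,g}\quad & J(g):=\sum_{t\in\cT}\sum_{i\in\cI}C_i(g_i(t))\notag\\
\text{s.t.}\quad & \sum_{i\in\cI}g_i(t)=D^I(t)+d(t)\quad\forall\,t\in\cT,\label{balance}\\
& \underline G_i\leq g_i(t)\leq\bar G_i\quad\forall\,t\in\cT,\ \forall\,i\in\cI,\label{limits}\\
& d(\cT)=\sum_{j\in\cN}\bar E_j,\label{energy}\\
& d(W)\leq F(W)\quad\forall\,W\subseteq\cT.\label{allsets}
\end{align}
\end{subequations}

It is convenient to work with total demand. Put
\begin{align*}
f(W)&:=D^I(W)+F(W),\\
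\cX&:=\Big\{D^I+\sum_{j\in\cN}u_j:\ u\text{ is a schedule}\Big\}.
\end{align*}
The set $\cX$ is an affine image of the polytope of schedules, which contains $u=0$. Hence $\cX$ is nonempty, compact and convex.

\section{An illustration for full availability}\label{sec:full}
Take $T=2$, $D^I=(0,1)$, one generator with range $[0,4]$, and one battery with $\bar P_1=2$, $\bar E_1=3$ and $\cA_1=\cT$. The fleet constraints are
\[
d(1)+d(2)=3,\qquad d(1)\leq2,\qquad d(2)\leq2.
\]
Suppose that we discard the last one, which belongs to the slot of higher inflexible demand. The profile $d=(0,3)$ is then admitted, although the battery cannot follow it. Its total demand is $(0,4)$.

Since its cost and limits do not depend on time, the generator can produce $(4,0)$ for the same cost as $(0,4)$. By convexity it can produce their average $(2,2)$ for no more. This total demand corresponds to $\hat d=(2,1)$, which the battery can follow. The inadmissible profile therefore offered no saving. We show next that such a repair is always possible.

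\section{Exactness for partial availability}\label{sec:partial}
Let the availability sets be arbitrary. For each $k\in\{1,\ldots,T\}$ choose
\begin{equation}\label{selection}
W_k^*\in\mathop{\arg\min}_{W\subseteq\cT:\ \card(W)=k}f(W).
\end{equation}
Ties may be broken in any way, and the chosen sets need not be nested. This is the selection rule of \cite{ads}, which minimises the average $\bar D(W)=f(W)/\card(W)$ at fixed cardinality.\footnote{This is the expression for $\bar D$ used in the proof of \cite[Lemma 3]{ads}. The displayed definition in that paper has an extra $\sum_{t\in W}$ before the fleet term. It is a misprint, and the theorem would fail with it. Take $D^I=(0,0,6)$, one battery with $\cA_1=\{1\}$ and $\bar P_1=\bar E_1=4$, and one generator with cost $g^2$ on $[0,10]$. The misprinted rule selects $\{2\}$, $\{2,3\}$ and $\cT$. These admit $d=(5,0,-1)$ at cost $50$, whereas the true minimum is $52$.}
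The \emph{reduced problem}, numbered (10) in \cite{ads}, is
\begin{equation}\label{reduced}
\begin{aligned}
\min_{d,\,g}\quad & J(g)\\
\text{s.t.}\quad & \text{\eqref{balance}, \eqref{limits}, \eqref{energy}},\\
& d(W_k^*)\leq F(W_k^*)\quad\forall\,k\in\{1,\ldots,T\}.
\end{aligned}
\end{equation}

A \emph{rearrangement} of a profile $y$ is a profile $y\circ\sigma$, where $\sigma$ is a permutation of $\cT$. The following lemma provides the repair. It involves neither generators nor costs.

\begin{lemma}\label{averaging}
Let $d$ satisfy \eqref{energy} and $d(W_k^*)\leq F(W_k^*)$ for $k=1,\ldots,T$. Then some convex combination of the rearrangements of $y:=D^I+d$ belongs to $\cX$.
\end{lemma}

Applying the same convex combination to the output of each generator gives the main result. Its first sentence is \cite[Theorem 1]{ads}.

\begin{theorem}\label{main}
For any choice of the sets \eqref{selection}, problems \eqref{full} and \eqref{reduced} have the same optimal value. More precisely, for every feasible point $(d,g)$ of \eqref{reduced} there is a feasible point $(\hat d,\hat g)$ of \eqref{full} such that $J(\hat g)\leq J(g)$ and $\hat d=\sum_{j}u_j$ for a complete schedule $u$.
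\end{theorem}

In particular, if either problem is feasible, or attains its minimum, then so does the other. If all the $C_i$ are strictly convex, then \eqref{reduced} has at most one minimiser, because $g$ determines $d$. That minimiser must equal its own repair, so the fleet can follow it as it stands.

\section{Advantages over earlier arguments}\label{sec:advantages}
The proof in \cite{ads} first splits an optimal aggregate profile among the batteries, using \cite{dispatch}. It then shows that each battery follows a threshold policy, that the sublevel sets of total demand are active, and that they are the unique minimisers in \eqref{selection} for their cardinalities. An induction along these sets finally shows that the other constraints can be removed.

One could quote \cite{fujishige,nagano,dutta} for the structural steps. This moves the work into the theory of the minimum-norm base, and still leaves the comparison with the reduced problem to be made. The proof below needs none of these steps, and it does not use the submodular inequality or any theorem on majorization. It has two further advantages.

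First, all convex costs are handled at once. The power swaps in \cite{ads} are required to lower the cost strictly, which convexity alone does not ensure. In the example of Section \ref{sec:full} with $C_1(g)=g$, every feasible profile is optimal. One of them is $d=(1,2)$, with total demand $(1,3)$. Its sublevel set $\{1\}$ is not active, since $d(1)<2$. Thus \cite[Lemma 2]{ads} needs strict convexity or a particular choice of optimum. Theorem \ref{main} confirms that the conclusion of \cite{ads} nevertheless holds under the stated assumptions on the costs.

Second, the splitting of aggregate profiles, known from \cite{dispatch}, becomes a consequence of the argument. Let $d$ satisfy \eqref{energy} and \eqref{allsets}, and apply Lemma \ref{averaging} with $D^I$ replaced by $-d$. Then $y=0$, so $0\in\cX$. This says that $d=\sum_j u_j$ for a schedule $u$, which is complete by \eqref{energy}.

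\section{Conclusion}\label{sec:conclusion}
The model with $T$ fleet inequalities gives the exact cost because each total demand that it admits can be averaged, over permutations of time, into one that the fleet can realise. On the generation side, the proof uses only that the cost and the feasible set are convex and invariant under these permutations. It therefore does not cover ramping limits or time-dependent costs, which also lie outside the theorem of \cite{ads}. The effort needed to compute the sets $W_k^*$ is unchanged.

\appendix[Technical Proofs]

\subsection{Proof of Lemma \ref{averaging}}
Suppose that the convex hull of the rearrangements of $y$ does not meet $\cX$. By strict separation there is a price profile $p$ such that
\begin{equation}\label{separation}
p\cdot z<p\cdot x
\end{equation}
for every rearrangement $z$ of $y$ and every $x\in\cX$. List the slots so that $p(t_1)\leq\cdots\leq p(t_T)$, and put $S_k=\{t_1,\ldots,t_k\}$, with $S_0=\emptyset$.

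Let $z$ be the rearrangement of $y$ with $z(t_1)\leq\cdots\leq z(t_T)$. Let $x=D^I+\sum_j u_j$, where each battery uses its cheapest available slots first:
\[
u_j(S_k)=\min\{\bar P_j\card(\cA_j\cap S_k),\,\bar E_j\},\quad k=0,\ldots,T.
\]
The increment $u_j(t_k)$ lies in $[0,\bar P_j]$ and vanishes if $t_k\notin\cA_j$, and $u_j(\cT)\leq\bar E_j$. Hence $x\in\cX$. For $k=1,\ldots,T$ we have
\[
z(S_k)\leq y(W_k^*)\leq f(W_k^*)\leq f(S_k)=x(S_k).
\]
The first inequality holds because $z(S_k)$ is the sum of the $k$ smallest entries of $y$. The second is the hypothesis on $d$, and the third is \eqref{selection}. For $k=T$ equality holds throughout, since $z(\cT)=D^I(\cT)+\sum_j\bar E_j\geq f(\cT)$. Summation by parts now gives
\[
p\cdot(z-x)=\sum_{k=1}^{T-1}\big(p(t_{k+1})-p(t_k)\big)\big(x(S_k)-z(S_k)\big)\geq0,
\]
which contradicts \eqref{separation}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}
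Every feasible point of \eqref{full} is feasible for \eqref{reduced}, so it suffices to prove the second assertion. Let $(d,g)$ be feasible for \eqref{reduced}, and put $y=D^I+d=\sum_i g_i$. Lemma \ref{averaging} gives weights $\lambda_\sigma\geq0$ of sum one and a schedule $u$ with
\[
\sum_\sigma\lambda_\sigma\,(y\circ\sigma)=D^I+\sum_{j\in\cN}u_j.
\]
Define
\[
\hat d:=\sum_{j\in\cN}u_j,\qquad
\hat g_i:=\sum_\sigma\lambda_\sigma\,(g_i\circ\sigma).
\]
Summing $\hat g_i$ over $i$ gives \eqref{balance}. Each $\hat g_i(t)$ is an average of points of $[\underline G_i,\bar G_i]$, which gives \eqref{limits}. Rearrangements preserve the sum of a profile, so $\hat d(\cT)=d(\cT)=\sum_j\bar E_j$. This is \eqref{energy}, and it forces $u$ to be complete. Constraint \eqref{allsets} holds because $u$ is a schedule. Finally, convexity of the $C_i$ yields
\[
J(\hat g)\leq\sum_\sigma\lambda_\sigma\sum_{t\in\cT}\sum_{i\in\cI}C_i\big(g_i(\sigma(t))\big)=J(g),
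\]
as required.\hfill$\blacksquare$

\end{document}
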